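\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\Reg}{\mathit{Regret}}
\newcommand{\TS}{\pi^{\mathrm{TS}}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Proof for Diversified Interactive Recommendation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Diversified Contextual Combinatorial Bandit (DC$^2$B) of Liu et al.\ shows a user $s$ items per trial and learns a $d$-dimensional preference vector from her clicks. Its main guarantee is that Thompson sampling has Bayesian regret $O(d\ln(\alpha s e^{2\alpha s}T\sqrt d)\sqrt T)$ for large $T$, where $\alpha$ weighs item quality against diversity. The original argument relies on concentration inequalities, covering numbers and the eluder dimension. In this paper, we prove the bound in about one page, using only the posterior mean and covariance. The proof gives the asymptotically stronger bound $O((1+\alpha)d\sqrt{sT\ln T})$, and it avoids an incorrect inequality in the original argument. In addition, we give examples that show the role of each hypothesis.
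\end{abstract}

\section{Introduction}
An interactive recommender system has to learn what a user likes while it is serving her, and the items it displays together should not be too similar. Liu et al.~\cite{liu} address both needs with DC$^2$B. This model scores a set of items by a determinant, explores by Thompson sampling, and learns from the clicks on the displayed items. Their Theorem~1 states that, for sufficiently large $T$,
\begin{equation}\label{eq:target}
\Reg(T,\TS)=O\big(d\Lambda\sqrt T\big),\qquad\text{where }\Lambda=\ln\big(\alpha s e^{2\alpha s}T\sqrt d\big).
\end{equation}

Their proof adapts the framework of Russo and Van Roy~\cite{rvr14}. It needs an exponential martingale inequality, least-squares confidence sets, a discretization bound, a covering number, three propositions on confidence widths, and an estimate of the eluder (or margin) dimension. Moreover, the last estimate rests on Eq.~(13) of~\cite{liu}, which bounds the difference of two mean rewards by a multiple of $|(\theta-\theta^\star)^\top\sum_i x_i|$. This inequality is false. For $x_1=(1,0)$, $x_2=(0,1)$, $\theta=(\frac12,-\frac12)$ and $\theta^\star=0$, the proposed bound is zero, while the mean rewards are $\rho(\frac12)\rho(-\frac12)<\frac14$ and $\frac14$, where $\rho$ is the logistic function.

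In this paper, we follow the movement of the posterior mean instead. The argument has two parts: i) \textbf{Bounded Movement}: the total squared movement of the posterior mean is bounded by a telescoping sum; ii) \textbf{Small Uncertainty}: the posterior variance along the displayed items is controlled by the correlation of this movement with the click noise. The Cauchy--Schwarz inequality then bounds the regret.

The contributions are the following: (1) we give a self-contained proof of Eq.~\eqref{eq:target} with an absolute constant, for any prior on the unit ball and any sequence of available item sets; (2) we improve the dependence on the horizon from $\sqrt T\ln T$ to $\sqrt{T\ln T}$; (3) we treat the variant in which the clicks are hidden and only a scalar reward is seen, since that reward is all that the analysis in~\cite{liu} uses. There Eq.~\eqref{eq:target} still holds for large $T$, but it can fail until $T$ is exponential in $\sqrt d$. The main proof consists of Section~\ref{sec:regret} and Appendix~\ref{app:lemmas}. It does not use Appendix~\ref{app:scope}, which contains (3) and the other examples.

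\section{Related Work}
\textbf{Confidence Sets and Information Ratios.} The only earlier argument for Eq.~\eqref{eq:target} that we know is that of Liu et al.~\cite{liu}. From its source~\cite{rvr14}, we keep just the observation that the sampled optimum and the true optimum have the same expectation. Another group of methods compares regret with information gain~\cite{rvr16}, and has been extended to large action sets, contexts and logistic rewards~\cite{dong,neu,gouv}. For general continuous priors, these methods combine mutual information inequalities with a quantization or covering of the parameter space. Our proof needs neither.

\textbf{Posterior Covariance.} In linear Gaussian models the posterior covariance is explicit, and it has been used to bound the Bayesian regret for single arms~\cite{kalkanli,zhu} and for sets of arms~\cite{wen}. The closest work is that of Hamidi and Bayati~\cite{hamidi}, who obtain $O(d\sqrt{T\ln T})$ for linear bandits with a general prior. We take from them the log-determinant of the regularized posterior covariance as a potential. Our final Cauchy--Schwarz step is a form of the one in~\cite{rvr16,kalkanli,hamidi}. Their potential lemma concerns one linear observation per trial, and is proved through a rank-one variance reduction inequality, the Sherman--Morrison formula, a variational formula for the log-determinant and an induction on the horizon. We replace these steps by a telescoping sum and two orthogonality relations, which also handle $s$ simultaneous logistic observations. Bounding the slope of the link function from below is a standard device~\cite{filippi}.

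\section{Problem Formulation}
We use the model and normalization of~\cite{liu}. There are $N$ items, with features $x_i\in\mathbb{R}^d$ satisfying $\|x_i\|\le1$. The preference vector $\theta$ is drawn from an arbitrary prior on a subset $\Theta$ of the unit ball. A \emph{super arm} is a set of $s$ items, and $\cM$ is the family of admissible super arms. We write $\rho(u)=1/(1+e^{-u})$ and $\|x\|_V^2=x^\top Vx$.

\textbf{Diversified Item Exposure:} For a parameter $\alpha>0$, the mean reward of $\cS\in\cM$ is
\begin{equation}
f_\theta(\cS)=D_{\cS}\prod_{i\in\cS}\rho(\theta^\top x_i)\,e^{2\alpha\theta^\top x_i}
=D_{\cS}\exp\Big(\sum_{i\in\cS}g(\theta^\top x_i)\Big),
\end{equation}
where $D_{\cS}=\det[x_i^\top x_j]_{i,j\in\cS}\in[0,1]$ and $g(u)=2\alpha u+\ln\rho(u)$. As in~\cite{liu}, we assume that $C=\sup_{\theta\in\Theta,\,\cS\in\cM}f_\theta(\cS)$ is at most $1$. At trial $t$, the agent is offered a random nonempty menu $\cM_t\subseteq\cM$ and displays some $\cS_t\in\cM_t$. The menu may, for example, exclude items that have already been shown. The Bayesian regret of a policy $\pi$ is
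\begin{equation}
\Reg(T,\pi)=\sum_{t=1}^T\E\Big[\max_{\cS\in\cM_t}f_\theta(\cS)-f_\theta(\cS_t)\Big].
\end{equation}
If $s>d$, then every $D_{\cS}$ vanishes and the regret is zero. We therefore assume $s\le d$.

\textbf{User Engagements:} Let $\cH_t$ be everything the agent knows at the start of trial $t$, including $\cM_t$. Given $(\cH_t,\cS_t,\theta)$, the clicks $y_{t,i}$, $i\in\cS_t$, are independent Bernoulli variables with means $\rho(\theta^\top x_i)$. The history $\cH_{t+1}$ contains $\cH_t$, $\cS_t$ and these clicks, as in Algorithm~1 of~\cite{liu}. It may contain further observations, such as the noisy reward $R_t=f_\theta(\cS_t)+\epsilon_t$. We need no assumption on them.

\section{Parameter Inference}
The Thompson sampling policy $\TS$ draws $\hth_t$ from the posterior, so that $\hth_t$ and $\theta$ are independent and identically distributed given $\cH_t$. It then displays a maximizer $\cS_t$ of $f_{\hth_t}$ over $\cM_t$, with ties broken by a fixed rule. This exact policy is the one analyzed in~\cite{liu}. Their implementation uses a variational posterior and a greedy search. Neither their analysis nor ours covers these approximations, and Appendix~\ref{app:var} shows that the variational update can have linear regret.

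Fix a horizon $T\ge2$ and put $L=\ln(1+T)\ge1$. The posterior enters the proof only through
\begin{equation}
m_t=\E[\theta\mid\cH_t],\qquad \Sigma_t=\operatorname{Cov}(\theta\mid\cH_t),\qquad
V_t=\Sigma_t+\tfrac1T I,\qquad \Delta_t=m_{t+1}-m_t .
\end{equation}
Since $\|\theta\|\le1$, we have $\|m_t\|\le1$, $\tr\Sigma_t\le1$ and $\frac1TI\preceq V_t\preceq(1+\frac1T)I$. All sums over $t$ run from $1$ to $T$.

\section{Regret Analysis}\label{sec:regret}
The analysis uses two lemmas, which are proved in Appendix~\ref{app:lemmas}. The first bounds the movement of the posterior mean, and the second bounds the uncertainty about the displayed items.

\begin{lemma}\label{lem:move}
$\sum_t\E\|\Delta_t\|^2\le1$ and $\sum_t\E\|\Delta_t\|_{V_t^{-1}}^2\le dL$.
\end{lemma}

\begin{lemma}\label{lem:var}
The quantity $W=\sum_t\E\sum_{i\in\cS_t}\|x_i\|_{V_t}^2$ satisfies $W\le 9dL+4s\le13dL$.
\end{lemma}

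\begin{theorem}\label{thm:main}
For every $T\ge2$,
\begin{equation}\label{eq:main}
\Reg(T,\TS)\le 6C(1+2\alpha)\,d\sqrt{sT\ln(1+T)} .
\end{equation}
In particular, for all $T$ beyond a threshold that depends only on $\alpha$ and $s$,
\begin{equation}\label{eq:source}
\Reg(T,\TS)\le 24\,d\ln\big(\alpha s e^{2\alpha s}T\sqrt d\big)\sqrt T .
\end{equation}
\end{theorem}

\begin{proof}
Given $\cH_t$, the vectors $\hth_t$ and $\theta$ have the same law. Hence $\E\max_{\cS\in\cM_t}f_\theta(\cS)=\E f_{\hth_t}(\cS_t)$, and the regret equals $\sum_t\E[f_{\hth_t}(\cS_t)-f_\theta(\cS_t)]$. Since $a-b\le a\ln(a/b)$ for $a,b>0$, and $0<g'<1+2\alpha$, we have
\[
f_{\hth_t}(\cS_t)-f_\theta(\cS_t)\le C(1+2\alpha)\sum_{i\in\cS_t}\big|(\hth_t-\theta)^\top x_i\big|
\le C(1+2\alpha)\sum_{i\in\cS_t}\|\hth_t-\theta\|_{V_t^{-1}}\|x_i\|_{V_t}.
\]
(If $D_{\cS_t}=0$, the left side is zero.) By conditional independence, $\E\|\hth_t-\theta\|_{V_t^{-1}}^2=2\,\E\tr(V_t^{-1}\Sigma_t)\le2d$. Applying Cauchy--Schwarz to $\sum_t\E\sum_{i\in\cS_t}$ gives
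\[
\Reg(T,\TS)\le C(1+2\alpha)\sqrt{2dsT\cdot W},
\]
and Lemma~\ref{lem:var} yields Eq.~\eqref{eq:main}.

For $T\ge\max\{2,\alpha^{-2}\}$ we have $\alpha T\ge\sqrt T\ge(1+T)^{1/4}$, so that
\begin{equation}\label{eq:Lambda}
\Lambda\ge2\alpha s+L/4 .
\end{equation}
Once also $L\ge(1+2\alpha)^2s$, the right side of Eq.~\eqref{eq:main} is at most $6dL\sqrt T\le24d\Lambda\sqrt T$.
\end{proof}

The last condition on $T$ serves only to make the constant independent of $\alpha$. For every $T\ge\max\{2,\alpha^{-2}\}$, Eq.~\eqref{eq:main} already gives
\begin{equation}\label{eq:allT}
\Reg(T,\TS)\le44\sqrt{1+2\alpha}\;d\Lambda\sqrt T .
\end{equation}
Indeed, if $\alpha\ge\frac1{10}$, use $1+2\alpha\le12\alpha$ and the consequence $\Lambda\ge\sqrt{2\alpha sL}$ of Eq.~\eqref{eq:Lambda}. If $\alpha<\frac1{10}$, use $\sqrt L\le4\Lambda$ and $C\sqrt s\le(\rho(1)e^{1/5})^s\sqrt s\le0.9^s\sqrt s\le\frac32$. Thus, for a fixed $\alpha$, such as the value $3$ chosen in~\cite{liu}, Eq.~\eqref{eq:target} holds with a constant and a threshold that are independent of $d$, $s$, $N$ and the prior. Appendix~\ref{app:alpha} shows that the factor of order $\sqrt\alpha$ in Eq.~\eqref{eq:allT} cannot be removed in our setting.

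\section{Conclusion}
This work proves the regret bound of DC$^2$B from the first two moments of the posterior, and improves it by a factor of order $\sqrt{\ln T}$ for fixed $\alpha$ and $s$. The two lemmas use only that the link function has slope bounded below and that the click noises are centered, uncorrelated and of bounded variance. Two questions remain. The first is whether a modified variational update admits a similar guarantee. The second is whether, with the clicks hidden, the threshold on $T$ can be made independent of the number of items.

\appendix

\section{Proof of Lemma 1 and Lemma 2}\label{app:lemmas}

\subsection{Preliminaries}
\textbf{Estimation Error.} By the definition of $m_{t+1}$, every bounded $\cH_{t+1}$-measurable vector $w$ satisfies
\begin{equation}\label{eq:orth}
\E\big[(\theta-m_{t+1})^\top w\big]=0 .
\end{equation}

\textbf{Click Noise.} Let $z_t=\sum_{i\in\cS_t}\big(y_{t,i}-\rho(\theta^\top x_i)\big)x_i$. Given $(\cH_t,\cS_t,\theta)$, the coefficients in this sum are independent and centered, with variance at most $\frac14$. Therefore
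\begin{equation}\label{eq:noise}
\E\big[(\theta-m_t)^\top z_t\big]=0,\qquad \sum_t\E\|z_t\|_{V_t}^2\le W/4 .
\end{equation}

\subsection{Proof of Lemma 1}
The law of total covariance states that $\E[\Delta_t\Delta_t^\top\mid\cH_t]=\E[V_t-V_{t+1}\mid\cH_t]$. Taking traces and summing gives $\sum_t\E\|\Delta_t\|^2\le\E\tr\Sigma_1\le1$. Next, the eigenvalues $\lambda$ of $V_t^{-1}V_{t+1}$ are positive, and each satisfies $1-\lambda\le-\ln\lambda$. Thus
\[
\E\|\Delta_t\|_{V_t^{-1}}^2=\E\tr\big(I-V_t^{-1}V_{t+1}\big)\le\E\big[\ln\det V_t-\ln\det V_{t+1}\big].
\]
The sum over $t$ telescopes to at most $d\ln(1+\frac1T)-d\ln\frac1T=dL$. \qed

\subsection{Proof of Lemma 2}
Let $U=\sum_t\E\sum_{i\in\cS_t}\big((\theta-m_{t+1})^\top x_i\big)^2$ be the squared error that remains after the clicks are seen. Since $\cS_t$ and $\theta$ are independent given $\cH_t$,
\[
W\le s+\sum_t\E\sum_{i\in\cS_t}\big((\theta-m_t)^\top x_i\big)^2
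= s+U+\sum_t\E\sum_{i\in\cS_t}(\Delta_t^\top x_i)^2\le U+2s .
\]
Here the cross term vanishes by Eq.~\eqref{eq:orth}, and the last step uses the first part of Lemma~\ref{lem:move}.

On $[-1,1]$ we have $\rho'\ge e/(1+e)^2>\frac16$. Hence
\begin{align*}
\frac U6&\le\sum_t\E\Big[(m_{t+1}-\theta)^\top\sum_{i\in\cS_t}\big(\rho(m_{t+1}^\top x_i)-\rho(\theta^\top x_i)\big)x_i\Big]\\
&=\sum_t\E\big[(m_{t+1}-\theta)^\top z_t\big]
=\sum_t\E\big[\Delta_t^\top z_t\big]\le\sqrt{dL\cdot W/4}.
\end{align*}
The first equality replaces $\rho(m_{t+1}^\top x_i)$ by $y_{t,i}$. This changes the inner sum by an $\cH_{t+1}$-measurable vector, so Eq.~\eqref{eq:orth} applies. The second equality is the first part of Eq.~\eqref{eq:noise}. The last step is Cauchy--Schwarz, with the second parts of Lemma~\ref{lem:move} and Eq.~\eqref{eq:noise}.

Combining the two displays, $W\le3\sqrt{dLW}+2s\le\frac12(9dL+W)+2s$. Since $W$ is finite, $W\le9dL+4s$. Finally, $s\le d\le dL$. \qed

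\section{The Role of the Hypotheses}\label{app:scope}

\subsection{Exact Posterior}\label{app:var}
The variational scheme of~\cite{liu} samples from a Gaussian $\mathcal N(m,\Sigma)$. It starts at $m=0$ and adds $\sum_{i\in\cS_t}(y_{t,i}+2\alpha-\frac12)x_i$ to $\Sigma^{-1}m$ after each trial. Take $d=s=1$ and $\alpha=3$, and let every menu offer two items, with features $\frac12$ and $1$. Then $m$ is never negative. In each trial the sample is therefore nonnegative with probability at least $\frac12$, in which case the second item is displayed. However, for $\theta\in[-1,-\frac12]$, its mean reward is at most $4e^{3\theta}<0.9$ times that of the first item. The regret is thus linear in $T$ under any prior that gives positive mass to this interval.

\subsection{Observed Clicks}
\begin{proposition}
Suppose that the clicks are hidden and the agent observes $R_t=f_\theta(\cS_t)+\epsilon_t$, where $|\epsilon_t|\le1$ and $\E[\epsilon_t\mid\cH_t,\cS_t,\theta]=0$.
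\begin{enumerate}
\item[(a)] With $K=|\cM|$, we have $\Reg(T,\TS)\le K\sqrt{T(2+\ln T)}$. Hence Eq.~\eqref{eq:source} holds for all $T$ beyond a threshold that depends on $K$ and $\alpha$.
\item[(b)] There is an absolute constant $c>0$ such that, for $s=7$, $\alpha>0$, $d\ge12$ and $T\ge d^3/c$, some instance forces every policy to have regret at least $c\,d^{3/2}\sqrt T$.
\end{enumerate}
\end{proposition}

By (b), even for fixed $\alpha$ and $s$, a threshold $T_0$ beyond which Eq.~\eqref{eq:target} holds for all such instances must satisfy $\ln T_0=\Omega(\sqrt d)$. A proof that reaches shorter horizons has to use the clicks.

\begin{proof}
(a) Let $\mu_t(\cS)$ and $v_t(\cS)$ be the posterior mean and variance of $f_\theta(\cS)$. The regret equals $\sum_t\E[f_{\hth_t}(\cS_t)-\mu_t(\cS_t)]$. With the convention $0/0=0$, we have $\E\sum_{\cS\in\cM}(f_{\hth_t}(\cS)-\mu_t(\cS))^2/v_t(\cS)\le K$. By Cauchy--Schwarz, the squared regret is at most $KT\sum_t\E v_t(\cS_t)$. The posterior mean minimizes the squared error, so $\E v_t(\cS_t)$ is at most the mean squared error of the average of the earlier rewards of $\cS_t$, taken to be $0$ if there are none. For each $\cS$, the first play contributes at most $1$ to the sum of these errors. The play after $n\ge1$ earlier plays contributes at most $1/n$, because the noises are orthogonal martingale differences. Hence $\sum_t\E v_t(\cS_t)\le K(2+\ln T)$. The last claim follows from Eq.~\eqref{eq:Lambda}.

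(b) Take an orthonormal basis $e_0,\dots,e_{d-8},e_1',\dots,e_7'$. Let $A$ be uniform among the $K=\binom{d-8}{3}\ge4$ triples in $\{1,\dots,d-8\}$, and let $\theta=\frac12(e_0+\sum_{j\in A}e_j)$. Every menu offers one super arm $\cS_B$ for each triple $B=\{i<j<k\}$. Its features are $\frac13w_l+\zeta e_l'$, where $0<\zeta\le\frac23$ and $w_1,\dots,w_7$ are
\[
e_i+e_j+e_k,\quad e_0+e_i-e_j,\quad e_0+e_j-e_k,\quad e_0+e_k-e_i,\quad 2e_0-e_i,\quad 2e_0-e_j,\quad 2e_0-e_k .
\]
These features have norm at most $1$. In each of the cases $|A\cap B|=0,1,2$, the seven numbers $6\theta^\top x$ form the multiset $\{0,1,1,1,2,2,2\}$. For $A=B$ they form $\{3,1,1,1,1,1,1\}$. Since $D_{\cS_B}$ does not depend on $B$, we obtain $f_\theta(\cS_B)=a+\eta\mathbf 1\{A=B\}$, where
\[
\ln(1+\eta/a)=g(\tfrac36)-3g(\tfrac26)+3g(\tfrac16)-g(0).
\]
This third difference is a positive absolute constant, because $g'''=-\rho''>0$ on $(0,\infty)$. The $w_l$ are linearly dependent, so $a\to0$ as $\zeta\to0$, while $a\ge(\frac23)^{14}2^{-7}$ at $\zeta=\frac23$. For $c$ small enough, we can therefore choose $\zeta$ so that $a\le\frac12$ and $\eta=\frac14\sqrt{K/T}\le\frac14$.

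Let the reward of $\cS_B$ be $a-\frac12$ plus a Bernoulli variable of mean $\frac12+\eta\mathbf 1\{A=B\}$. We finish with the argument of Auer et al.~\cite{auer}. Let $n_B$ be the expected number of plays of $\cS_B$ when all the Bernoulli variables are fair. The Kullback--Leibler divergence of that law from the law given $A=B$ is $-\frac12n_B\ln(1-4\eta^2)\le4\eta^2n_B$. By Pinsker's inequality, given $A=B$, the expected number of plays of $\cS_B$ is at most $n_B+T\eta\sqrt{2n_B}$. As $\sum_Bn_B=T$, the average over $B$ is at most $T/K+T\eta\sqrt{2T/K}\le2T/3$. The regret is thus at least $\eta T/3=\sqrt{KT}/12$.
\end{proof}

\subsection{Dependence on $\alpha$}\label{app:alpha}
The next example follows the multiscale idea of Li, Wang and Zhou~\cite{lwz}. Its menus are correlated with $\theta$, which Theorem~\ref{thm:main} allows.

\begin{proposition}
Let $d=3$, $s=1$, and let $\alpha$ be a positive integer. For $T=\frac94\alpha^3 16^\alpha$, there is an instance on which every policy that observes only the menus and the clicks has regret at least $\alpha^{3/2}\sqrt T/24=\Omega(\sqrt\alpha\,d\Lambda\sqrt T)$.
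\end{proposition}

\begin{proof}
Put $\delta=4^{-\alpha}/(3\alpha)$ and split the horizon into $\alpha$ stages of $n=1/(4\delta^2)$ trials. Draw independent uniform signs $\sigma_1,\dots,\sigma_\alpha$, and set $\gamma_j=\sum_{l\le j}\sigma_l4^{-l}$ and $\theta=(\gamma_\alpha,\frac12,0)$. Stage $j$ offers two unit vectors, namely $(0,0,1)$ and $x_j=(\delta4^j,-2\delta4^j\gamma_{j-1},b_j)$, where $b_j>0$ is fixed by the norm. For every possible $\theta$ and every possible item $x$, we have $|\theta^\top x|\le2/(9\alpha)$. On this range $|g-g(0)|\le\frac23$, so the mean reward $e^{g}$ lies in $[\frac14,1]$ and has slope at least $\alpha/2$. Moreover, $\sigma_j\theta^\top x_j=\sigma_j\delta4^j(\gamma_\alpha-\gamma_{j-1})\ge2\delta/3$. Thus $\sigma_j$ decides which item is better in stage $j$, and a wrong choice costs at least $\alpha\delta/3$.

Flipping $\sigma_j$, with the other signs fixed, preserves the menus of the stages $l\le j$ and changes $\theta^\top x_l$ by $2\delta4^{l-j}$. Two Bernoulli laws with logits $u$ and $u'$ have divergence at most $(u-u')^2/8$. Hence the two laws of the history through stage $j$ have divergence at most $\frac12n\delta^2\sum_{l\le j}16^{l-j}<\frac12$. By Pinsker's inequality their total variation distance is at most $\frac12$, so each choice in stage $j$ is wrong with probability at least $\frac14$. The regret is therefore at least $T\alpha\delta/12=\alpha^{3/2}\sqrt T/24$. Finally, $\Lambda=O(\alpha)$ for this $T$.
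\end{proof}

\end{document}
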